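# The sharp cost of fast low-mode controls for third- and fifth-order nonlinear dispersive equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mondal steers the periodic KdV and Kawahara equations approximately, in a short time $T$, by four-dimensional controls that are affine in the data and have $L^2$-norm of order $T^{-3/2}$. We determine how far this size and the resulting accuracy can be improved. For every sufficiently small tolerance outside a countable set, the least cost of joining two distinct states is asymptotic to $\mathfrak c\,T^{-3/2+1/k}$. The integer $k$ is explicit, and $\mathfrak c>0$ is the same for both equations. This order is attained by affine controls, even when only two modes are forced. The constant need not be: in an explicit example, continuous dependence on the target exactly doubles it. For four-dimensional controls of norm at most $bT^{-3/2}$, the best uniform $H^s$-error on a ball of $H^r$ is of order $(\log\frac1T)^{s-r}$. This holds among all controls if $b<4\sqrt{\pi/5}$, and for every $b$ among controls under which the inviscid Burgers solution does not break.

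## 1. Introduction

### 1.1. Model description

On $\mathbb T=\mathbb R/2\pi\mathbb Z$ we consider real solutions of

$$\partial_tu+\mathcal L_ju+u\,\partial_xu=\eta,\qquad u(0)=u^0,\qquad \mathcal L_j=(-1)^{j+1}\partial_x^{2j+1}.\tag{1.1}$$

The case $j=1$ is the Korteweg–de Vries (KdV) equation and the case $j=2$ is the Kawahara equation. We write $\mathcal R_{j,T}(u^0,\eta)=u(T)$.

### 1.2. The control problem

Let $S\subset\mathbb Z\setminus\{0\}$ be a finite symmetric set that generates $\mathbb Z$. The control $\eta$ takes values in $\mathcal G=\operatorname{span}\{\cos nx,\sin nx:n\in S\}$. Its *cost* $\|\eta\|_{L^2}$ is its norm in $L^2((0,T)\times\mathbb T)$. The main examples are

$$\mathcal H_1=\operatorname{span}\{\cos x,\sin x\},\qquad \mathcal H=\operatorname{span}\{\cos x,\sin x,\cos2x,\sin2x\}.$$

Mondal [Mon25] proved small-time approximate controllability of (1.1) by $\mathcal H$-valued controls that are affine in the initial and target states, with a linear part independent of $j$. These controls come from linearizing the inviscid Burgers equation along a return trajectory, and they cost about $T^{-3/2}$. We ask whether this cost is necessary, what accuracy it can buy, and whether the affine structure has a price.

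### 1.3. Function spaces

Let $H^m_0$ be the Sobolev space of real mean-zero functions, with $\|u\|_m^2=2\pi\sum|n|^{2m}|\hat u_n|^2$ and $\|\cdot\|=\|\cdot\|_0$. Throughout, **$0\le s<r$ are integers and $r\ge2$**; in [Mon25], $r=s+2j+1$. The closed ball of radius $M$ in $H^r_0$ is $\mathbb B_M$. For real $N\ge 0$, $P_N$ is the projection onto the frequencies $|n|\le N$.

The *length* of $n\ne0$ is the least number of elements of $S$, with repetitions, whose sum is $n$. It equals $|n|$ for $\mathcal H_1$ and $\lceil|n|/2\rceil$ for $\mathcal H$. Let $\Pi_m$ be the projection onto the frequencies of length $m$, and put

$$Q_0=0,\qquad Q_k=\Pi_1+\dots+\Pi_k,\qquad \mathcal E_k=\operatorname{Ran}Q_k .$$

### 1.4. Main results

For $u^0,u^1\in H^r_0$, set $h=u^1-u^0$ and $d_k=\|h-Q_kh\|_s$, so that $d_k\downarrow0$. Define

$$\mathsf C_j(T)=\inf\big\{\|\eta\|_{L^2}:\ \eta\in L^2((0,T);\mathcal G),\ \|\mathcal R_{j,T}(u^0,\eta)-u^1\|_s\le\varepsilon\big\}.$$

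**Theorem 1.1.** *Let $k\ge1$ and $d_k<\varepsilon<d_{k-1}$. Then, for $j\in\{1,2\}$,*

$$\lim_{T\to0^+}T^{\frac32-\frac1k}\,\mathsf C_j(T)=\mathfrak c\in(0,\infty).$$

*The constant $\mathfrak c$ is given by (5.1). It is independent of $j$ and depends on the two states only through $h$.*

In particular, suppose that $h$ is not a trigonometric polynomial and that $\mathcal R_{j,T}(u^0,\eta_T)\to u^1$ in $H^s$ as $T\to0$. Then $T^\alpha\|\eta_T\|_{L^2}\to\infty$ for every $\alpha<3/2$.

The optimal order is attained by affine controls.

**Theorem 1.2.** *Let $k\ge1$. There are affine maps $h\mapsto\eta_T[h]\in C^\infty([0,T];\mathcal G)$, independent of $j$, with the following property. For every $M$ there is $C$ such that, for all small $T$ and all $u^0,h\in\mathbb B_M$,*

$$\|\eta_T[h]\|_{L^2}\le CT^{-\frac32+\frac1k},\qquad \|\mathcal R_{j,T}(u^0,\eta_T[h])-u^0-Q_kh\|_s\le CT^{\frac1{5k}}.$$

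**Corollary 1.3.** *For any $T,M,\varepsilon>0$ there is a continuous affine map $(u^0,u^1)\mapsto\eta\in L^2((0,T);\mathcal H_1)$ such that $\|\mathcal R_{j,T}(u^0,\eta)-u^1\|_s\le\varepsilon$ for all $u^0,u^1\in\mathbb B_M$ and both $j\in\{1,2\}$.*

The optimal constant, however, can be out of reach for every continuous choice of control.

**Theorem 1.4.** *Let $\mathcal G=\mathcal H_1$, $u^0=0$ and $u^1_\varphi=\cos(2x+\varphi)$, $\varphi\in\mathbb T$. Let $\varepsilon=\beta\|\cos2x\|_s$ with $0<\beta<1$. For each $\varphi$,*

$$T\,\mathsf C_j(T)\to\mathfrak c=\sqrt{2\pi^3(1-\beta)}.$$

*Let $\mathsf C^*_j(T)$ be the infimum of $\sup_\varphi\|\eta_\varphi\|_{L^2}$ over continuous families $\mathbb T\ni\varphi\mapsto\eta_\varphi$ that reach each $u^1_\varphi$ within $\varepsilon$. Then $T\,\mathsf C_j^*(T)\to2\mathfrak c$. The limit is unchanged if the families must be affine in the target.*

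We next consider the critical size $T^{-3/2}$. Call $\eta$ *non-breaking* if the problem $w_t+ww_x=\eta$, $w(0)=0$, has a solution in $C([0,T];C^1(\mathbb T))$. No bound on this solution is assumed.

**Theorem 1.5.** *Let $\mathcal G=\mathcal H$ and $M,b_1>0$. There are $c,C,T_0>0$ such that the following holds for $j\in\{1,2\}$, $0<T\le T_0$, $0<b\le b_1$ and*

$$L=\frac{\log(1/T)}{\log(2+1/b)}.$$

*(i) For $u^0,u^1\in\mathbb B_M$ there is a non-breaking control $\eta$, affine in $h=u^1-u^0$ and independent of $j$, with $\|\eta\|_{L^2}\le bT^{-3/2}$ and*

$$\|\mathcal R_{j,T}(u^0,\eta)-u^1\|_s\le\|(1-P_{cL})h\|_s+CT^{\frac1{10r}}.$$

*(ii) Let $\|\eta\|_{L^2}\le bT^{-3/2}$. Assume that $b_1<4\sqrt{\pi/5}$ or that $\eta$ is non-breaking. Then, for every $u^1\in\mathbb B_M$,*

$$\|\mathcal R_{j,T}(0,\eta)-u^1\|_s\ge\|(1-P_{CL})u^1\|_s-T.$$

Take $u^1$ in (ii) to be a multiple of $\cos nx$ with $n=\lfloor CL\rfloor+1$. Together with (i), this shows that the best uniform error on $\mathbb B_M$, among the controls allowed in (ii), is comparable to $(1+L)^{s-r}$. Moreover, for fixed $b$, such controls reach $u^1$ from rest with error $O(T^\gamma)$ for some $\gamma>0$ if and only if $u^1$ is real-analytic.

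### 1.5. Main contributions of the present work

The exponent $3/2$ of [Mon25] is the smallest one that serves all data and tolerances. Yet for any fixed data and tolerance it can be lowered, and the true exponents form the sequence $\frac12,1,\frac76,\frac54,\dots$

The controls of [Mon25] are small perturbations, after rescaling, of the force of a smooth Burgers solution. They are therefore non-breaking for small $T$. By Theorem 1.5, no fixed return trajectory and no such perturbation of its force can give uniform convergence on $\mathbb B_M$ faster than $(\log\frac1T)^{s-r}$.

Corollary 1.3 removes two limitations noted in [Mon25]: the use of four modes instead of two, and the loss of the affine structure when the time is prescribed.

### 1.6. Literature on dispersive equations

Approximate controllability by $\mathcal H_1$-valued forces is due to Chen [Che23] for KdV and to Ahamed and Mondal [AM25] for the Kawahara equation. Both use the method of Agrachev and Sarychev [AS05]; see [GHM18, BDP26] for general frameworks. These results are qualitative. A limitation of finite-dimensional forcing, of a different kind from ours, was found by Shirikyan [Shi08], who excluded exact controllability of the Euler equations by an entropy argument. We know of no earlier determination of the small-time cost for (1.1) under low-mode forcing.

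### 1.7. Methodology and related literature

**Fast controls and nilpotent approximation.** Seidman [Sei88] computed the small-time cost for finite-dimensional linear systems. Theorem 1.1 is closer in spirit to the ball–box theorem and to nilpotent approximation [Her91, Bel96]. Power series expansions were used for boundary control of KdV in [CC04].

**Return method.** Affine controls built from Coron's return method [Cor07] are due to Nersesyan [Ner21]. Chapouly [Cha09] had earlier controlled KdV through the Burgers equation.

**Our approach.** Below the critical size we expand the Burgers solution in powers of the force. We apply convexification and a degree argument, in the manner of [JK85, AS05], to a version of the expansion whose coefficients are polynomials in the target. This yields an exact affine right inverse of a nonlinear endpoint map.

At the critical size we replace the observable families of [Ner21, Mon25] by an explicit return trajectory. It rests on the classical fact that first-harmonic vector fields generate Möbius maps (see [MMS09]). The lower bound combines Burgers solutions issued from both ends of the time interval, a Lyapunov-type inequality, and the analytic energy estimate of Levermore and Oliver [LO97].

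### 1.8. Structure of the paper

Section 2 contains the rescaling and a comparison estimate. Section 3 solves two control problems without dispersion. Section 4 relates them to (1.1), and Section 5 proves the theorems.

## 2. Existence and properties

We use the following standard facts [BS75, Che23, AM25]. For an integer $m\ge2$, $u^0\in H_0^m$ and $\eta\in L^2((0,T);H^m_0)$, equation (1.1) has a unique solution in $C([0,T];H^m_0)$, depending continuously on $u^0$. For $\eta=0$ the $L^2$-norm is conserved, and bounded sets of $H^m_0$ remain bounded on bounded time intervals.

Put $U(t)=Tu(Tt)$ and $\xi(t)=T^2\eta(Tt)$. Then (1.1) becomes

$$U_t+UU_x+T\mathcal L_jU=\xi\quad(0<t<1),\qquad U(0)=Tu^0,\tag{2.1}$$

and $\|\eta\|_{L^2}=T^{-3/2}\|\xi\|_{L^2}$. We call $\xi$ the *rescaled force*.

**Proposition 2.1.** *Let $U$ solve (2.1) on an interval $I\subset[0,1]$, and let $t_0\in I$. Let $W$ be mean-zero, smooth in $x$ and absolutely continuous in $t$. Set*

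$$R=\xi-W_t-WW_x-T\mathcal L_jW,\qquad Z=U-W,\qquad \delta_m=\|Z(t_0)\|_m+\int_I\|R\|_m\,dt.$$

*(a) If $\sup_I\|W\|_2\le K$, then $\sup_I\|Z\|\le e^{CK}\delta_0$.*

*(b) If $m\ge2$, $\sup_I\|W\|_{m+1}\le K$, and $\delta_m$ is small in terms of $K$ and $m$, then $\sup_I\|Z\|_m\le2e^{CK}\delta_m$.*

*The constants do not depend on $T$, and the estimates also hold without the dispersive term.*

*Proof.* The difference satisfies

$$Z_t+T\mathcal L_jZ+(WZ)_x+ZZ_x=R.\tag{2.2}$$

The operator $\mathcal L_j$ is skew-adjoint in each $H^m_0$. Leibniz's rule and integration by parts give

$$\Big|\frac d{dt}\|Z\|\Big|\le C\|W\|_2\|Z\|+\|R\|,\qquad \Big|\frac d{dt}\|Z\|_m\Big|\le C\big(\|W\|_{m+1}+\|Z\|_m\big)\|Z\|_m+\|R\|_m .$$

Gronwall's inequality, with a continuity argument for (b), completes the proof. ∎

## 3. The Burgers equation with finite-dimensional control

### 3.1. Saturation

For $\xi\in L^2((0,1);\mathcal G)$ define $w_m=w_m[\xi]$ by

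$$\partial_tw_1=\xi,\qquad \partial_tw_m=-\frac12\,\partial_x\sum_{i=1}^{m-1}w_iw_{m-i}\quad(m\ge2),\qquad w_m(0)=0.\tag{3.1}$$

Formally, $\sum\mu^mw_m$ solves the Burgers equation with force $\mu\xi$. The frequencies of $w_m$ lie in the set $S_m$ of nonzero sums of exactly $m$ elements of $S$. In particular $w_m(t)\in\mathcal E_m$.

**Proposition 3.1.** *For each $k\ge1$ there is an affine map $\mathcal E_k\ni y\mapsto\xi_y\in C^\infty([0,1];\mathcal G)$ such that*

$$w_m[\xi_y](1)=\Pi_my\qquad\text{for all }y\in\mathcal E_k,\ 1\le m\le k.$$

*Proof.* **Step 1: an enlarged system.** Let $\mathcal V_m$ be the space of polynomials of degree at most $m$ in $y\in\mathcal E_k$ whose coefficients are real trigonometric polynomials with frequencies in $S_m$. On the finite-dimensional external direct sum $\mathcal V=\mathcal V_1\oplus\dots\oplus\mathcal V_k$ define the quadratic map

$$\mathcal B(w)_m=\frac12\partial_x\sum_{i=1}^{m-1}w_iw_{m-i}.$$

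Consider the system

$$\dot w+\mathcal B(w)=f,\qquad w(0)=0.\tag{3.2}$$

It is triangular, so its solutions are global.

A $\mathcal V_1$-valued $f$ is a $\mathcal G$-valued control depending affinely on $y$, and evaluating (3.2) at $y$ gives (3.1). The point $z^*=(y\mapsto\Pi_my)_{m\le k}$ belongs to $\mathcal V$. It therefore suffices to reach $z^*$ at time $1$ with a smooth $\mathcal V_1$-valued control.

**Step 2: generating new directions.** Every $n\in S_{m+1}$ lies in $S+S_m$. Indeed, write $n=n_0+\dots+n_m$ with $n_i\in S$. The numbers $n-n_i$ add up to $mn\ne0$, so one of them is nonzero and belongs to $S_m$.

Hence, for $m<k$, the space $\mathcal V_{m+1}$ is spanned by the vectors

$$\partial_x(aa')=\mathcal B(a+a')-\mathcal B(a)-\mathcal B(a'),\qquad a\in\mathcal V_1,\ a'\in\mathcal V_m.$$

So there are $a_1,\dots,a_p$ in $\mathcal F_m=\mathcal V_1\oplus\dots\oplus\mathcal V_m$ with $\mathcal V_{m+1}\subset\operatorname{span}\{\mathcal B(a_l)\}$.

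Replace each $a_l$ by its $q$ translates in $x$ by multiples of $2\pi/q$, where $q$ exceeds all frequencies occurring in $\mathcal V$. Since $\mathcal B$ commutes with translations, the enlarged list satisfies

$$\sum_l\mathcal B(a_l)=0.\tag{3.3}$$

**Step 3: reducing the control space.** Let $\mathcal D$ be the closed unit ball about $z^*$. Let $f_z(t)$ be an $\mathcal F_{m+1}$-valued control, smooth in $(t,z)\in[0,1]\times\mathcal D$. Expand its $\mathcal V_{m+1}$-component linearly in the vectors $-\mathcal B(a_l)$. By (3.3) we may add a large constant to all the coefficients. This gives

$$f_z=f'_z-\sum_lc_l(t,z)^2\,\mathcal B(a_l),$$

with $f'_z$ smooth and $\mathcal F_m$-valued, and $c_l$ smooth and positive. Put

$$A_n=\sqrt2\sum_lc_l(t,z)\sin(2\pi lnt)\,a_l .$$

If $w$ solves (3.2) with the $\mathcal F_m$-valued control $f'_z+\partial_tA_n$, then $v=w-A_n$ satisfies

$$\dot v+\mathcal B(v+A_n)=f'_z,\qquad v(0)=0,\qquad v(1)=w(1).$$

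The functions $A_n$ and $\mathcal B(A_n)-\sum c_l^2\mathcal B(a_l)$ are uniformly bounded, and their time primitives tend to zero uniformly. By triangularity, $v$ is bounded and Lipschitz in $t$, uniformly in $n$ and $z$. Integrate by parts in the terms that are bilinear in $v$ and $A_n$. It follows, one component after another, that $v$ converges uniformly in $(t,z)$ to the solution of (3.2) with control $f_z$.

**Step 4: exactness.** The $\mathcal F_k$-valued control $z+\mathcal B(tz)$ has endpoint $z$. Applying Step 3 for $m=k-1,\dots,1$, we obtain a smooth family of $\mathcal V_1$-valued controls whose endpoints $E(z)$ satisfy $|E(z)-z|\le1$ on $\mathcal D$. By Brouwer's theorem, the map $z\mapsto z^*+z-E(z)$ has a fixed point in $\mathcal D$. At that point $E(z)=z^*$. ∎

### 3.2. An explicit return trajectory

**Proposition 3.2.** *For $0<\varrho\le\frac12$ there is $w\in C_c^\infty((0,1);\mathcal H_1)$, with $\|w\|+\|w_t\|\le C\varrho$, having the following property. For each $N\ge0$ there is a linear map $h\mapsto g\in L^\infty((0,1);\mathcal H_1)$, with $\|g(t)\|\le C\varrho^{1-N}\|h\|$, such that every solution of*

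$$v_t+(wv)_x=g\tag{3.4}$$

*that is smooth in $x$ satisfies $v(1)=v(0)+P_Nh$. The constant $C$ is absolute.*

*Proof.* For $0\le q<1$, let $\Psi_q$ be the circle diffeomorphism with $\Psi_q(0)=0$ and

$$e^{i\Psi_q(a)}=\frac{e^{ia}-q}{1-qe^{ia}}=-q+(1-q^2)\sum_{n\ge1}q^{n-1}e^{ina}.\tag{3.5}$$

Differentiation gives

$$\partial_q\Psi_q=\frac{2\sin\Psi_q}{1-q^2},\qquad \partial_a\Psi_q=\frac{1+q^2+2q\cos\Psi_q}{1-q^2}.$$

Fix $\chi\in C_c^\infty((0,1);[0,1])$ equal to $1$ on $[\frac14,\frac34]$, and $\sigma\in C_c^\infty((\frac14,\frac34))$ with $\sigma(\frac12)=2\pi$. Let $\ell=(1+\varrho^2)/(1-\varrho^2)$. Then

$$X(t,a)=\Psi_{\varrho\chi(t)}(a+\sigma(t))-\ell\sigma(t)$$

is the flow of the vector field

$$w(t,x)=\frac{2\varrho\dot\chi}{1-\varrho^2\chi^2}\sin x+\frac{2\varrho\dot\sigma}{1-\varrho^2}\cos(x+\ell\sigma),$$

and $X(0,a)=X(1,a)=a$.

Write $P_Nh=\partial_x\operatorname{Re}\sum_{1\le n\le N}H_ne^{inx}$, so that $\sum|H_n|\le C\|h\|$. Take $g=\partial_xG$, where

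$$G(t,x)=\mathbf 1_{[0,1/2]}(t)\,\frac{\dot\sigma}{2\pi}\operatorname{Re}\Big(e^{i(x+\ell\sigma)}\sum_{1\le n\le N}\frac{H_ne^{-in\sigma}}{(1-\varrho^2)\varrho^{n-1}}\Big).$$

The bounds on $w$ and $g$ are immediate. Since $\sigma$ runs from $0$ to $2\pi$ on $[0,\frac12]$, formula (3.5) and orthogonality give

$$\int_0^1G(t,X(t,a))\,dt=\operatorname{Re}\sum_{1\le n\le N}H_ne^{ina}.$$

Equation (3.4) says that $\partial_t[v(t,X)\,\partial_aX]=\partial_a[G(t,X)]$. Integrating in time proves the claim. ∎

## 4. Closeness of dispersive and Burgers solutions in small time

### 4.1. Forces below the critical size

**Proposition 4.1.** *Fix $k,M,K$ and put $\mu=T^{1/k}$. Let $u^0\in\mathbb B_M$, and let the rescaled force be $\mu\xi$, where $\xi$ is $\mathcal G$-valued and $\|\xi\|_{L^2}\le K$. For small $T$,*

$$u(T)=\sum_{m=1}^k\mu^{m-k}w_m[\xi](1)+\tilde u,\qquad \|\tilde u\|_r\le3M,\qquad\|\tilde u-u^0\|_s\le C\mu^{1/5}.\tag{4.1}$$

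*Proof.* Take $W=\sum_{m\le k}\mu^mw_m$ in Proposition 2.1. In every Sobolev norm, uniformly in time, we have $W=O(\mu)$ and

$$R=-T\mathcal L_jW-\frac12\partial_x\sum_{i,l\le k,\ i+l>k}\mu^{i+l}w_iw_l=O(T\mu).$$

Since $Z(0)=Tu^0$, part (b) gives $\|Z\|_r\le3MT$ for small $T$. As $T\le\mu$, equation (2.2) then yields $\|Z_t\|_{r-5}\le CT\mu$.

Thus $\tilde u=Z(1)/T$ satisfies $\|\tilde u-u^0\|_{r-5}\le C\mu$. Interpolating with the $H^r$ bound gives $\|\tilde u-u^0\|_{r-1}\le C\mu^{1/5}$, and $s\le r-1$. ∎

### 4.2. Forces of critical size

**Proposition 4.2.** *Let $\xi$ be $\mathcal H$-valued with $\|\xi\|_{L^2}\le b\le b_1$. Assume that $b_1<4\sqrt{\pi/5}$ or that $\xi$ is non-breaking on $[0,1]$. Let $U$ solve (2.1) with $U(0)=0$ and $\|U(1)\|\le2MT$. Then, for small $T$,*

$$\sum_ne^{2\rho|n|}|\hat U_n(1)|^2\le C,\qquad \rho=c\log(2+1/b).$$

*The positive constants $c,C$ and the threshold for $T$ depend only on $M$ and $b_1$.*

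*Proof.* **Step 1: characteristics from both ends.** Let $X^\pm(t,a)$ solve $\ddot X=\xi(t,X)$, with $(X,\dot X)=(a,0)$ at $t=0$ for $X^+$ and at $t=1$ for $X^-$. By Gronwall's inequality, $X^\pm-a$, $\dot X^\pm$ and each of their $a$-derivatives are bounded in terms of $b_1$. The Jacobians $J^\pm=\partial_aX^\pm$ solve $\ddot J=\xi_x(t,X^\pm)J$.

On $\mathcal H$ we have $\|\xi_x\|_{L^\infty}\le\sqrt{5/\pi}\,\|\xi\|$. Therefore

$$\nu(t):=\int_0^t\|\xi_x\|_{L^\infty}\,dt'\le\nu_1:=\sqrt{5/\pi}\;b_1 .$$

We claim that there are $t_*\in[0,1]$ and $c_0=c_0(b_1)>0$ such that

$$J^+\ge c_0\ \text{ on }[0,t_*],\qquad J^-\ge c_0\ \text{ on }[t_*,1].\tag{4.2}$$

First, whenever the right-hand sides are positive,

$$J^+(t)\ge1-t\nu(t),\qquad J^-(t)\ge1-(1-t)\big(\nu(1)-\nu(t)\big).\tag{4.3}$$

To see this, suppose that $J^+\ge0$ on $[0,t]$, and let $t'$ be a maximum point on that interval. Then $J^+(t')\ge1$. If $t'=t$ there is nothing to prove. Otherwise $\dot J^+(t')=0$, and Taylor's formula gives $J^+(t)\ge J^+(t')(1-t\nu(t))$. This also shows that $J^+$ has no first zero while $t\nu(t)<1$. The second inequality follows by reversing time.

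If $b_1<4\sqrt{\pi/5}$, then $\nu_1<4$. Choose $t_*$ with $\nu(t_*)=(1-t_*)\nu(1)$. At $t_*$ both right-hand sides in (4.3) equal $1-t_*(1-t_*)\nu(1)\ge1-\nu_1/4$. Their monotonicity gives (4.2).

If $\xi$ is non-breaking, take $t_*=1-1/(2\nu_1+2)$. Then $J^-\ge\frac12$ on $[t_*,1]$ by (4.3). Since $X^+$ is the flow of a $C^1$ vector field, $J^+>0$ on $[0,1]$. The function $p=\dot J^+/J^+$ solves $\dot p=-p^2+\xi_x(t,X^+)$. Put

$$\tilde p=p-\int_0^t\xi_x(t',X^+)\,dt'+\nu_1,\qquad\text{so that}\quad \tilde p-2\nu_1\le p\le\tilde p .$$

If $\tilde p(t)<0$, then $\dot{\tilde p}=-p^2\le-\tilde p^2$ from time $t$ onward. As $\tilde p$ stays finite up to time $1$, we must have $\tilde p(t)\ge-1/(1-t)$. Hence $p\ge-4\nu_1-2$ on $[0,t_*]$, and (4.2) follows.

**Step 2: an $H^2$ bound.** By (4.2), the formulas $w^\pm(t,X^\pm)=\dot X^\pm$ define mean-zero solutions of $w_t+ww_x=\xi$ on $[0,t_*]$ and $[t_*,1]$ respectively. They are bounded in each Sobolev norm in terms of $b_1$, and $w^+(0)=w^-(1)=0$. With $W=w^\pm$, the residual in Proposition 2.1 is $R=-T\mathcal L_jw^\pm=O(T)$.

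Part (b) gives $\|U-w^+\|_4\le CT$ on $[0,t_*]$. Part (a), with $t_0=1$, gives $\|U-w^-\|\le CT$ on $[t_*,1]$. By interpolation, $\|U(t_*)-w^-(t_*)\|_2\le CT^{1/2}$. Part (b), with $t_0=t_*$, extends this bound to $[t_*,1]$. Hence

$$\sup_{[0,1]}\|U\|_2\le K=K(M,b_1).$$

**Step 3: analyticity.** We carry out the following computation on the Fourier–Galerkin approximations of $U$ and then pass to the limit. Since $U$ is smooth in $x$, they converge in $C([0,1];H^2_0)$, so they eventually satisfy the bound of Step 2 with $K+1$.

For a positive function $\rho(t)$, put $\Lambda(n)=n^2e^{\rho|n|}$ and

$$Y=\|\Lambda(D)U\|,\qquad Y_1=\|\Lambda(D)U\|_{1/2},\qquad F(n)=n\Lambda(n)^2.$$

Symmetrizing over the three frequencies, we get

$$|\langle UU_x,\Lambda(D)^2U\rangle|\le C\sum_{1\le l\le n}\big(F(l+n)-F(n)-F(l)\big)\,|\hat U_l\hat U_n\hat U_{l+n}|.$$

By convexity, the bracket lies between $0$ and

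$$lF'(l+n)=l\Lambda(l+n)^2\big(5+2\rho(l+n)\big).$$

Moreover $\Lambda(l+n)\le4e^{\rho l}\Lambda(n)$ and $e^{\rho l}\le1+\rho ne^{\rho l}$. So the bracket is at most

$$C\big(l+\rho n\,le^{\rho l}\big)\Lambda(n)\Lambda(l+n).$$

We have $\sum l|\hat U_l|\le C\|U\|_2$ and $\sum le^{\rho l}|\hat U_l|\le CY$. The Cauchy–Schwarz inequality now gives, with an absolute constant $C_1$,

$$\frac12\frac d{dt}Y^2\le C_1(K+1)Y^2+(\dot\rho+C_1\rho Y)\,Y_1^2+4e^{2\rho}\|\xi\|\,Y.$$

Choose

$$Y_*=4(2b_1+1)e^{C_1(K+1)},\qquad \rho(t)=\tfrac12\log(2+1/b)\,e^{-2C_1Y_*t}.$$

Then $\int_0^14e^{2\rho}\|\xi\|\,dt\le4(2b_1+1)$. As long as $Y\le2Y_*$, the middle term is nonpositive, and Gronwall's inequality gives $Y\le Y_*$. By continuity, $Y(1)\le Y_*$. ∎

## 5. Proof of the main results

### Proof of Theorem 1.1

Put $z_m=\Pi_mw_m$. Length is subadditive, so only frequencies of maximal length in $w_i$ and $w_{m-i}$ contribute to $\Pi_m(w_iw_{m-i})$. Hence the $z_m$ solve the closed finite-dimensional system

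$$\dot z_1=\xi,\qquad \dot z_m=-\frac12\,\Pi_m\partial_x\sum_{i=1}^{m-1}z_iz_{m-i}\quad(2\le m\le k),\qquad z_m(0)=0.$$

Let $\Phi(\xi)=\sum_{m\le k}z_m(1)\in\mathcal E_k$, and define

$$\mathfrak c=\min\Big\{\|\xi\|_{L^2}:\ Q_{k-1}\Phi(\xi)=0,\quad\|\Phi(\xi)-\Pi_kh\|_s^2\le\varepsilon^2-d_k^2\Big\}.\tag{5.1}$$

The constraint set is nonempty by Proposition 3.1. Weak convergence of $\xi$ implies uniform convergence of $w_1$, and then of every $w_m$. So $\Phi$ is weakly sequentially continuous and the minimum is attained. It is positive because $\|\Pi_kh\|_s^2+d_k^2=d_{k-1}^2>\varepsilon^2$, which excludes $\xi=0$.

With $\mu=T^{1/k}$, set

$$D_\mu=\sum_{l\le k}\mu^{l-k}\Pi_l,\qquad\Phi_\mu(\xi)=\sum_{l\le m\le k}\mu^{m-l}\,\Pi_lw_m[\xi](1).$$

The rescaled force $\mu\xi$ corresponds to a control of cost $T^{-3/2+1/k}\|\xi\|_{L^2}$. By Proposition 4.1, uniformly for bounded $\xi$,

$$u(T)-u^0=D_\mu\Phi_\mu(\xi)+o(1)\ \text{ in }H^s,\qquad\Phi_\mu(\xi)=\Phi(\xi)+O(\mu).\tag{5.2}$$

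**Lower bound.** Suppose that, along a sequence $T\to0$, the rescaled forces $\mu\xi_T$ reach $u^1$ within $\varepsilon$ and that $\xi_T$ is bounded. Pass to a subsequence with $\xi_T\rightharpoonup\xi$. Then $\Phi_\mu(\xi_T)\to\Phi(\xi)$.

Since $D_\mu\Phi_\mu(\xi_T)$ is bounded, $Q_{k-1}\Phi(\xi)=0$. Applying $1-Q_{k-1}$ to $u(T)-u^1$ and passing to the limit gives

$$\|\Phi(\xi)-\Pi_kh\|_s^2+d_k^2\le\varepsilon^2.$$

Thus $\xi$ is admissible in (5.1), and $\liminf\|\xi_T\|_{L^2}\ge\mathfrak c$. The same argument applies if the targets depend on $T$ and converge in $H^s$.

**Upper bound.** A minimizer $\xi$ of (5.1) cannot be used as it stands, because $D_\mu$ amplifies the term $O(\mu)$ in (5.2). We append a cheap correction.

For a control $f$ on $(0,1)$ and $0<\theta<1$, let $f^\theta(t)=\theta^{-2}f(t/\theta)$. Then

$$w_m[\lambda f^\theta](\theta)=\theta^{-1}\lambda^mw_m[f](1).$$

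For $y$ in the closed unit ball of $\mathcal E_k$, and $\xi_y$ as in Proposition 3.1, define

$$\zeta_y(t)=\begin{cases}\theta^{1/k}\,\xi^\theta(t),&0<t<\theta,\\ \lambda\,(\xi_y)^{1-\theta}(t-\theta),&\theta<t<1.\end{cases}$$

Given $\gamma>0$, fix $\theta$ close to $1$ and then $\lambda>0$ small, so that $\|\zeta_y\|_{L^2}\le\mathfrak c+\gamma$ for all these $y$.

At time $\theta$ we have $z_1=\dots=z_{k-1}=0$ and $z_k=\Phi(\xi)$. Since $z_k$ does not occur on the right-hand side of the system,

$$\Phi(\zeta_y)=\Phi(\xi)+\Gamma y,\qquad\Gamma=(1-\theta)^{-1}\sum_{m\le k}\lambda^m\Pi_m .$$

The map $\Gamma$ is invertible on $\mathcal E_k$. Because $\varepsilon>d_k$, there is $y_0\in\operatorname{Ran}\Pi_k$ of norm at most $\frac12$ such that $p=\Phi(\xi)+\Gamma y_0$ satisfies

$$\|p-\Pi_kh\|_s^2+d_k^2<\varepsilon^2 .$$

Let $p_\mu=p+\sum_{l<k}\mu^{k-l}\Pi_lh$. The equation $\Phi_\mu(\zeta_y)=p_\mu$ reads

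$$y=y_0+\Gamma^{-1}\big(p_\mu-p-(\Phi_\mu-\Phi)(\zeta_y)\big).$$

The right-hand side is continuous in $y$ and equals $y_0+O(\mu)$ uniformly. For small $T$, Brouwer's theorem gives a solution $y$ in the unit ball.

With the rescaled force $\mu\zeta_y$, formula (5.2) yields

$$u(T)-u^1=(p-\Pi_kh)-(1-Q_k)h+o(1),$$

whose $H^s$-norm is less than $\varepsilon$ for small $T$. Hence $\limsup T^{3/2-1/k}\mathsf C_j(T)\le\mathfrak c+\gamma$. Since $\gamma$ is arbitrary, the proof is complete. ∎

### Proof of Theorem 1.2

Use the rescaled force $\mu\xi_y$, with $\mu=T^{1/k}$ and $y=\sum_{m\le k}\mu^{k-m}\Pi_mh$. It is affine in $h$ and independent of $j$, and $\xi_y$ stays bounded as $T\to0$. By Proposition 3.1, the sum in (4.1) is exactly $Q_kh$. ∎

### Proof of Corollary 1.3

Take $\mathcal G=\mathcal H_1$, and note that $\|(1-Q_k)h\|_s\to0$ uniformly on $\mathbb B_M$.

First apply the control $\eta_{T_1}[-u^0]$ of Theorem 1.2, with $k$ large and then $T_1<T/2$ small. By (4.1), the resulting state lies in $\mathbb B_{4M}$, and its $L^2$-norm is as small as we wish, uniformly in $u^0$ and $j$.

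Next let the equation evolve freely. Up to time $T$ the state stays in a ball $\mathbb B_{M'}$, with $M'=M'(M,T)\ge M$, and its $L^2$-norm is conserved. By interpolation we can therefore keep its $H^s$-norm below $\varepsilon/2$.

On the final interval $[T-T_2,T]$ apply $\eta_{T_2}[u^1]$, with $k$ large and then $T_2<T/2$ small. Theorem 1.2, with $M'$ in place of $M$, bounds the final error by $\varepsilon$. The concatenated control is affine in $(u^0,u^1)$ and involves finitely many of their Fourier coefficients. ∎

### Proof of Theorem 1.4

Here $k=2$. Write $w_1=\operatorname{Re}\big(a(t)e^{i(x+\pi/4)}\big)$ with $a$ complex-valued. Then

$$\|\xi\|_{L^2}^2=\pi\int_0^1|\dot a|^2dt,\qquad w_2(1)=\operatorname{Re}\Big(\frac12e^{2ix}\int_0^1a^2dt\Big).$$

The constraints in (5.1) become

$$a(0)=a(1)=0,\qquad\Big|\frac12\int_0^1a^2dt-e^{i\varphi}\Big|\le\beta.\tag{5.3}$$

Under (5.3), the function $q=\operatorname{Re}(e^{-i\varphi/2}a)$ vanishes at $0$ and $1$, and

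$$\int_0^1 q^2dt\ge\operatorname{Re}\Big(e^{-i\varphi}\int_0^1a^2dt\Big)\ge2(1-\beta).$$

Poincaré's inequality gives $\mathfrak c^2\ge2\pi^3(1-\beta)$. Equality holds for $a=2\sqrt{1-\beta}\,e^{i\varphi/2}\sin\pi t$.

**Lower bound for continuous families.** Along a sequence $T\to0$, take admissible continuous families with $T\sup_\varphi\|\eta_\varphi\|_{L^2}$ bounded. Write their rescaled forces as $T^{1/2}\xi_{T,\varphi}$, and let $a_{T,\varphi}$ be the associated functions. The continuous function

$$\varphi\longmapsto\operatorname{Re}\Big(e^{-i\varphi/2}\int_0^1a_{T,\varphi}(t)\sin\pi t\,dt\Big)$$

takes opposite values at $0$ and $2\pi$. It therefore vanishes at some $\varphi_T\in[0,2\pi]$.

Pass to a subsequence with $\varphi_T\to\varphi$ and $\xi_{T,\varphi_T}\rightharpoonup\xi$. By the lower-bound argument of Theorem 1.1, the limit satisfies (5.3). In addition, $q$ is now orthogonal to $\sin\pi t$, so $\int\dot q^2\ge4\pi^2\int q^2$. Hence $\|\xi\|_{L^2}\ge2\mathfrak c$, and $\liminf T\,\mathsf C_j^*(T)\ge2\mathfrak c$.

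**An affine family.** Let $0<\beta'<\beta$ and $y=e^{i\varphi}$, and take

$$a(t)=\sqrt{1-\beta'}\,\big[(1+y)\sin\pi t+i(1-y)\sin2\pi t\big].$$

This is affine in the target. It satisfies $a(0)=a(1)=0$ and $\frac12\int a^2=(1-\beta')y$. By (4.1), $u(T)=(1-\beta')u^1_\varphi+o(1)$ uniformly in $\varphi$, so the family is admissible for small $T$. Finally,

$$\|\xi\|_{L^2}^2=\frac{\pi^3}2(1-\beta')\big(|1+y|^2+4|1-y|^2\big)\le8\pi^3(1-\beta').$$

Letting $\beta'\uparrow\beta$ gives the matching upper bound $2\mathfrak c$. ∎

### Proof of Theorem 1.5

**(i)** Take $w$ and $g$ from Proposition 3.2. On $\mathcal H_1$, both $\mathcal L_1$ and $\mathcal L_2$ equal $-\partial_x$. We use the rescaled force

$$\xi=w_t+ww_x-Tw_x+Tg,$$

which is affine in $h$ and independent of $j$.

The first three terms have total norm at most $C_0\varrho$, with $C_0$ absolute. Choose $\varrho=\min\{\frac12,\,b/(2C_0)\}$, so that $\log(1/\varrho)\le C\log(2+1/b)$. For $N=cL$ with $c$ small, we get $\varrho^{-N}\le T^{-1/4}$. Then $\|g(t)\|\le C\varrho T^{-1/4}$, and $\|\xi\|_{L^2}\le b$ for small $T$.

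Since $\xi=w_t+ww_x+O(T^{3/4})$, Proposition 2.1(b) without dispersion keeps the Burgers solution close to $w$ in $H^2$. That solution therefore exists on $[0,1]$, and the control is non-breaking.

Let $K=T^{-1/20}$, and let $v$ solve (3.4) with $v(0)=P_Ku^0$. The linear energy estimate gives $\|v\|_{r+5}\le CT^{-1/4}$. Apply Proposition 2.1 with $W=w+Tv$. Here

$$R=-T^2(vv_x+\mathcal L_jv)=O(T^{3/2})\ \text{ in }H^r,\qquad Z(0)=T(1-P_K)u^0.$$

We obtain $\|Z\|_r\le CT$ and $\|Z\|\le CT^{11/10}$. Since $W(1)=T(P_Ku^0+P_Nh)$, the function

$$u(T)-u^0-P_Nh=T^{-1}Z(1)-(1-P_K)u^0$$

is bounded in $H^r$ and is $O(T^{1/10})$ in $L^2$. By interpolation it is $O(T^{1/(10r)})$ in $H^s$, which proves (i).

**(ii)** If $\|u(T)\|>2M$, then $\|u(T)-u^1\|_s\ge M\ge\|u^1\|_s$ and we are done. Otherwise Proposition 4.2 applies to $U=Tu(T\,\cdot)$. The radius $\rho$ there is bounded below by a positive constant, so

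$$\|(1-P_N)u(T)\|_s\le CT^{-1}\sup_{n>N}n^se^{-\rho n}\le CT^{-1}e^{-\rho N/2}.$$

If $N$ is a sufficiently large multiple of $L$, then $e^{-\rho N/2}\le T^3$, and the right-hand side is at most $T$ for small $T$. Applying $1-P_N$ to $u(T)-u^1$ proves (ii). ∎

**Remark.** Three cases are not settled here:

- the exceptional tolerances $\varepsilon=d_k$ in Theorem 1.1;
- Theorem 1.5(i) with $\mathcal H_1$ in place of $\mathcal H$;
- Theorem 1.5(ii) for breaking controls with $b\ge4\sqrt{\pi/5}$.

## References

[AM25] S. Ahamed and D. Mondal, Global controllability of the Kawahara equation at any time, *Nonlinear Anal. Real World Appl.* 85 (2025), 104374.

[AS05] A. A. Agrachev and A. V. Sarychev, Navier–Stokes equations: controllability by means of low modes forcing, *J. Math. Fluid Mech.* 7 (2005), 108–152.

[BDP26] R. Buffe, A. Duca and H. Parada, Saturation on compact manifolds via Stone–Weierstrass type theorem, and forced nonlinear PDEs, arXiv:2610.29914.

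[Bel96] A. Bellaïche, The tangent space in sub-Riemannian geometry, in *Sub-Riemannian Geometry*, Progr. Math. 144, Birkhäuser, 1996.

[BS75] J. L. Bona and R. Smith, The initial-value problem for the Korteweg–de Vries equation, *Philos. Trans. Roy. Soc. London A* 278 (1975), 555–601.

[CC04] J.-M. Coron and E. Crépeau, Exact boundary controllability of a nonlinear KdV equation with critical lengths, *J. Eur. Math. Soc.* 6 (2004), 367–398.

[Cha09] M. Chapouly, Global controllability of a nonlinear Korteweg–de Vries equation, *Commun. Contemp. Math.* 11 (2009), 495–521.

[Che23] M. Chen, Global approximate controllability of the Korteweg–de Vries equation by a finite-dimensional force, *Appl. Math. Optim.* 87 (2023), Paper No. 12.

[Cor07] J.-M. Coron, *Control and Nonlinearity*, American Mathematical Society, 2007.

[GHM18] N. E. Glatt-Holtz, D. P. Herzog and J. C. Mattingly, Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations, *Ann. PDE* 4 (2018); arXiv:1706.01997.

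[Her91] H. Hermes, Nilpotent and high-order approximations of vector field systems, *SIAM Rev.* 33 (1991), 238–264.

[JK85] V. Jurdjevic and I. Kupka, Polynomial control systems, *Math. Ann.* 272 (1985), 361–368.

[LO97] C. D. Levermore and M. Oliver, Analyticity of solutions for a generalized Euler equation, *J. Differential Equations* 133 (1997), 321–339.

[MMS09] S. A. Marvel, R. E. Mirollo and S. H. Strogatz, Identical phase oscillators with global sinusoidal coupling evolve by Möbius group action, *Chaos* 19 (2009), 043104.

[Mon25] D. Mondal, A linear test approach to global controllability of third- and fifth-order nonlinear dispersive equations, arXiv preprint, 2025.

[Ner21] V. Nersesyan, A proof of approximate controllability of the 3D Navier–Stokes system via a linear test, *SIAM J. Control Optim.* 59 (2021), 2411–2427.

[Sei88] T. I. Seidman, How violent are fast controls?, *Math. Control Signals Systems* 1 (1988), 89–95.

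[Shi08] A. Shirikyan, Euler equations are not exactly controllable by a finite-dimensional external force, *Phys. D* 237 (2008), 1317–1323.
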